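# Noise amplification in parallelizable recovery of sparse tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing of a tensor can be reduced to independent vector problems: decompose the measured tensor, decode each factor, and multiply the results. Friedland, Li, Schonfeld and Bernal showed that without noise the choice of decomposition is immaterial. They also stated that the version based on singular vectors amplifies noise by only a constant factor. We show that with noise the choice is decisive. The stated bound fails for every pair of restricted isometries with a near-optimal number of rows. For signals supported on a $k\times k$ block, it fails even under white Gaussian noise. For tensors of order $d$ and $O(k)$ measurements per mode, the amplification is of exact order $k^{(d-1)/2}$, and the best shrinkage of the singular values lowers it to exact order $k^{(d-1)/4}$. These lower bounds hold for every vector decoder. We then prove that randomly rotating singular vectors of comparable singular value removes the loss. With $k$ parallel calls per mode to a Lipschitz decoder, the amplification is independent of the sparsity and the dimensions. This guarantee holds in mean square over the rotations. For matrices we show that neither the randomness nor the Lipschitz hypothesis can be dropped.

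## 1 Introduction

Compressed sensing recovers a vector $x\in\mathbb R^N$ with at most $k$ nonzero entries, called *$k$-sparse*, from $y=Ux+e$, where $U\in\mathbb R^{m\times N}$ and $m<N$. If $U$ has the restricted isometry property (RIP), then $\ell_1$ minimization returns $x$ with an error proportional to the noise level. Gaussian matrices have this property once $m$ is of order $k\ln(N/k)$.

This paper concerns a tensor $\mathcal X$ of order $d\ge2$ that is measured along each mode:
$$
\mathcal Y=\mathcal X\times_1U_1\times\dots\times_dU_d+\mathcal E,\qquad U_j\in\mathbb R^{m\times N},\quad \|\mathcal E\|_F\le\varepsilon. \tag{1}
$$
Let $\mathcal B_k$ be the set of tensors that vanish outside some box $S_1\times\dots\times S_d$ with all $|S_j|\le k$. It contains every $k$-sparse tensor, and it is the model used in the simulations of [1].

The parallelizable methods of [1, 2], called CSM-P for matrices and GTCS-P for tensors, write $\mathcal Y$ as a sum of rank-one terms and decode every factor separately. When $\mathcal E=0$, any decomposition whose factors lie in the column spaces of the unfoldings of $\mathcal Y$ gives exact recovery. We ask: **for which decompositions is this procedure stable?**

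Theorem 4 of [1], repeated in [2, Sec. III-C], states that the singular value decomposition (SVD) gives error $O(\varepsilon)$ for matrices. A bound for tensors is derived from it in [1]. The argument controls the error in each decoded vector, but it does not control the sum of the products of these errors. We show that this sum can be large, because a nonlinear decoder can send orthogonal vectors to strongly correlated ones.

The table lists our results on the amplification $\|\hat{\mathcal X}-\mathcal X\|_F/\varepsilon$ over $\mathcal B_k$. In it $d$ is fixed, $N\ge 2m$, and $m$ is a large constant multiple of $k$.

| Method | Amplification | Theorem |
|---|---|---|
| CSM-P as specified in [1], worst-case noise | $\Omega(k^{1/2})$ | 1 |
| The same, white Gaussian noise | $\Omega(k^{1/6})$ | 2 |
| Any deterministic decomposition of polynomial length, $d=2$, worst Lipschitz decoder | $\Omega(k^{1/4}/\sqrt{\ln k})$ | 4 |
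| Nested SVD | $\Theta(k^{(d-1)/2})$ | 5 |
| Nested SVD with the best shrinkage | $\Theta(k^{(d-1)/4})$ | 5 |
| Randomly rotated singular vectors | $O(1)$ | 3, 6 |

Decomposing before decoding also underlies multi-way compressed sensing [3] and compressed factorization [4], whose recovery theorems concern noiseless data. Other approaches to (1) solve one large problem [5, 6] or treat the modes in successive stages [1, 7]. The stability theory in [8] concerns low multilinear rank and uses additional projections. To our knowledge, Theorems 3 and 6 are the first dimension-free noise bounds for the parallelizable method. Random combinations of measurement vectors were used earlier by Mishali and Eldar [9] to identify a joint support.

Section 2 treats matrices, and Section 3 treats tensors of any order.

## 2 Compressed Sensing of Matrices

### 2.1 Notation and Vector Decoders

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $R(A)$ the column space, and $A^+$ the pseudoinverse. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$. A map on vectors is applied to a matrix column by column. The RIP constant $\delta_k(U)$ is the least $\delta$ such that $|\|Ux\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $k$-sparse $x$.

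**Definition 1 (Decoders).** A *decoder* for $U$ is any map $\Delta:\mathbb R^m\to\mathbb R^N$ with $\Delta(Ux)=x$ for all $k$-sparse $x$.

- It is *$L$-stable* if $\|\Delta(y)-x\|_2\le L\|y-Ux\|_2$ for all $y$ and all $k$-sparse $x$.
- It is *$L$-Lipschitz* if it is odd and $\|\Delta(y)-\Delta(y')\|_2\le L\|y-y'\|_2$ for all $y,y'$.

Lipschitz decoders are stable. Oddness is no restriction, since one can pass to $(\Delta(y)-\Delta(-y))/2$. Let $P$ be the orthogonal projection onto the span of at most $k$ columns of $U$. If $\Delta$ is $L$-stable, then $D=\Delta\circ P$ is linear, and
$$
\|D\|_2\le L,\qquad \|\Delta(y)-Dy\|_2\le L\|(I-P)y\|_2. \tag{2}
$$

**Lemma 1 (Candès [10]).** *Let $\delta_{2k}(U)\le1/5$, let $x$ be $k$-sparse, and let $\|y-Ux\|_2\le\eta$. Every minimizer of $\|z\|_1$ subject to $\|y-Uz\|_2\le\eta$ lies within $9\eta$ of $x$.*

Lipschitz decoders exist whenever $\delta_{2k}(U)<1$, by Kirszbraun's extension theorem; see [11]. The next lemma supplies one based on $\ell_1$ minimization. It is an auxiliary tool, built from familiar sparsity and continuity properties of the lasso (compare [12, 13]), and is proved in the Appendix.

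**Lemma 2.** *Let $\delta_{60k}(U)\le1/5$. For $\tau>0$, let $z_\tau(y)$ minimize $\frac12\|y-Uz\|_2^2+\tau\|z\|_1$, and put $\rho_\tau(y)=y-Uz_\tau(y)$.*

*(a) For every $k$-sparse $x$, $\|\rho_\tau(y)\|_2\le\|y-Ux\|_2+2\sqrt k\,\tau$.*

*(b) If $\|\rho_\tau(y)\|_2\le5\sqrt k\,\tau$, then $z_\tau(y)$ is $30k$-sparse.*

*(c) Let $\nu(y)=\sup_{s\in2^{\mathbb Z}}(\|\rho_s(y)\|_2-2\sqrt k\,s)$. Then $\Delta(y)=\lim_{\xi\downarrow0}z_{(\nu(y)+\xi)/\sqrt k}(y)$ is a $7$-Lipschitz decoder.*

### 2.2 Recovery from Singular Vectors

Let $Y=U_1XU_2^T+E$ have singular triples $(\sigma_i,u_i,v_i)$, and put $\eta=\varepsilon/\sqrt{2k}$. Let $k'$ be the number of $i\le k$ with $\sigma_i>\varepsilon/\sqrt k$. The method CSM-P of [1, Theorem 4] returns
$$
\hat X=\sum_{i=1}^{k'}\sigma_i^{-1}\hat x_i\hat y_i^T,\qquad
\hat x_i\in\mathop{\arg\min}_{\|\sigma_iu_i-U_1x\|_2\le\eta}\|x\|_1,\qquad
\hat y_i\in\mathop{\arg\min}_{\|\sigma_iv_i-U_2y\|_2\le\eta}\|y\|_1. \tag{3}
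$$

#### 2.2.1 CSM-P in the Presence of Worst-Case Noise

Every compressive matrix maps some correlated sparse vectors to orthonormal ones. We find them by rounding a null vector, using a vertex argument of Beck–Fiala type [14].

**Lemma 3.** *Let $k\ge3$, $\delta_k(U)<1$ and $N\ge2m$. Put $r=\lfloor k/3\rfloor$ and $\gamma=\sqrt{k/(20m)}$. There are a unit vector $z$ vanishing on $[r]$ and $k$-sparse vectors $x_1,\dots,x_r$ such that:*

- *$\langle x_i,z\rangle\ge\gamma$ for all $i$;*
- *$Ux_1,\dots,Ux_r$ are orthonormal, and orthogonal to the first $r$ columns of $U$.*

*Proof.* Since $m\ge k>r$, there is a set $T\subset[N]\setminus[r]$ of size $m+1$. Choose a unit vector $z\in\ker U$ supported in $T$.

Suppose that $x_1,\dots,x_{i-1}$ have been found. For $\theta\in[0,1]^T$, let $\theta z$ be the entrywise product. Require that $\sum_l\theta_l=r$, and that $U(\theta z)$ be orthogonal to $Ux_1,\dots,Ux_{i-1}$ and to the first $r$ columns of $U$. These are at most $2r$ linear equations, and the constant vector $\theta_l=r/(m+1)$ satisfies them.

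Take a vertex of the resulting polytope that maximizes $\sum_l\theta_lz_l^2$. It has at most $2r$ coordinates in $(0,1)$ and at most $r$ coordinates equal to $1$. Thus $x=\theta z$ is $k$-sparse, and
$$
\langle x,z\rangle\ge\frac r{m+1},\qquad 0<\|Ux\|_2^2\le2\|x\|_2^2\le2\langle x,z\rangle .
$$
Hence $x_i=x/\|Ux\|_2$ satisfies $\langle x_i,z\rangle^2\ge r/(2m+2)\ge\gamma^2$. ∎

**Theorem 1 (CSM-P, worst-case noise).** *Let $\delta_{2k}(U_j)\le1/5$ for $j\in[2]$, $N\ge2m$ and $m\le ck^2$. For $X=0$ and every $\varepsilon>0$, there is $E$ with $\|E\|_F\le\varepsilon$ for which (3) gives*
$$
\|\hat X-X\|_F\ge c\,(k/m)^{3/2}\sqrt k\,\varepsilon .
$$

*Proof.* Let $(z,x_i)$ and $(z',y_i)$ come from Lemma 3, applied to $U_1$ and $U_2$. Put $s=18\eta/\gamma$ and $q=\lfloor k\gamma^2/648\rfloor$, so that $1\le q\le r$. Choose distinct $\sigma_1,\dots,\sigma_q\in[s,2s]$, and set
$$
E=\sum_{i\le q}\sigma_i(U_1x_i)(U_2y_i)^T .
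$$
This is the SVD of $E$, unique up to signs, and $\|E\|_F^2\le4qs^2\le\varepsilon^2$. All $q$ terms are retained in (3). Lemma 1 gives $\langle\hat x_i,z\rangle\ge\gamma\sigma_i-9\eta\ge\gamma\sigma_i/2$, and the same holds for $\langle\hat y_i,z'\rangle$. Therefore $z^T\hat Xz'\ge q\gamma^2s/4\ge c\gamma^3\sqrt k\,\varepsilon$. ∎

The constant bound of [1, Theorem 4] thus fails whenever $m=o(k^{4/3})$.

#### 2.2.2 CSM-P in the Presence of White Noise

The next theorem shows that the noise need not be adversarial. Here the errors that align are the shrinkage biases of $\ell_1$ minimization.

**Theorem 2 (CSM-P, white noise).** *There are absolute constants $\beta,c,C>0$ with the following property. Let $k\ge C$, $m\ge Ck$ and $\delta_{60k}(U_j)\le\beta$ for $j\in[2]$. Let $E$ have independent $N(0,\varepsilon^2/(4m^2))$ entries. There is a fixed $X\in\mathcal B_k$ such that, with probability at least $0.9$, we have $\|E\|_F\le\varepsilon$ and (3) gives*
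$$
\|\hat X-X\|_F\ge c\,k^{1/6}\varepsilon .
$$

*Proof.* Rescale so that $\eta=1$ and $\varepsilon=\sqrt{2k}$. We take $\beta$ small and then $C$ large. Constants in $O(\cdot)$ do not depend on $\beta$.

*Step 1: the signal.* Put $n=\lfloor k^{1/3}\rfloor$ and $q=\lfloor\beta^2n^2\rfloor$. Choose $T\subset[k]$ whose size is a power of $3$ in $(k/6,k/2]$, and identify it with a vector space over $\mathbb F_3$.

From $n$ distinct conjugate pairs of nontrivial characters, form the orthonormal vectors $f_a=(\chi_a+\bar\chi_a)/\sqrt{2|T|}$, $a\in[n]$. Up to the factor $1/\sqrt{2|T|}$, each equals $2$ on one third of $T$ and $-1$ on the rest. So the unit vector $z=-\mathbf 1_T/\sqrt{|T|}$ satisfies
$$
\langle\operatorname{sgn}f_a,z\rangle=\sqrt{|T|}/3\qquad\text{for every }a. \tag{4}
$$
Let $H=[H_1\cdots H_n]$, where $H_a\in\mathbb R^{k\times q}$ has first column $f_a$. All remaining columns of $H$ are distinct coordinate vectors outside $T$.

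Choose $G_j\in\mathbb R^{N\times k}$, with columns supported in $[k]$, such that $U_jG_j$ has orthonormal columns and
$$
(G_jw)_T=M_jw_T\ \text{ for all }w,\qquad\|M_j-I\|_2\le\beta. \tag{5}
$$
To obtain $G_j$, first orthonormalize the columns of $U_j$ indexed by $[k]\setminus T$. Project the columns indexed by $T$ off their span, call the result $W$, and use $WM_j$ with $M_j=(W^TW)^{-1/2}$. The RIP places the spectrum of $W^TW$ in $[1-\beta,1+\beta]$, which gives (5).

Define $X=\sum_a(n+a)G_1H_aH_a^TG_2^T$. With $F_a=U_1G_1H_a$ and $F'_a=U_2G_2H_a$,
$$
Y_0:=U_1XU_2^T=\sum_a(n+a)F_aF_a'^T .
$$
Put $D_1=\sum_aG_1H_aF_a^T$ and $D_2=\sum_aG_2H_aF_a'^T$. Then $\|D_j\|_2\le2$ and $D_1Y_0D_2^T=X$.

*Step 2: the singular vectors.* By the standard Gaussian norm bounds, the event $\{\|E\|_F\le\varepsilon,\ \|E\|_2\le\beta\}$ has probability at least $0.99$. Condition on it. By Weyl's inequality, $k'=nq$, and exactly $q$ singular values lie within $\beta$ of each $n+a$. They are almost surely distinct.

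Consider the $i$-th triple $(\sigma,u,v)$, with $\sigma$ near $n+a$. Let $(F_ag,F'_ag)$ be the projection of $(u,v)$ onto the eigenspace of $\left(\begin{smallmatrix}0&Y_0\\Y_0^T&0\end{smallmatrix}\right)$ for the eigenvalue $n+a$. All other eigenvalues are at distance at least $1-\beta$ from $\sigma$. Hence
$$
\|(u,v)-(F_ag,F'_ag)\|_2\le\sqrt2\beta/(1-\beta)\le2\beta,\qquad\|g\|_2\ge1/2 .
$$
Put $\xi_b=F_b^T(u-F_ag)$ and $\xi'_b=F_b'^T(v-F'_ag)$ for $b\in[n]$.

Rotating $F_b$ and $F'_b$ by the same element of $O(q)$ fixes $Y_0$ and preserves the conditional law of $E$. So, up to the sign ambiguity of $(u,v)$, each of $g,\xi_b,\xi'_b$ has a rotation-invariant law. Their first coordinates therefore satisfy $\mathbb E\sum_b(\xi_b(1)^2+\xi'_b(1)^2)\le4\beta^2/q$. Call the triple *good* if
$$
|g(1)|\ge\beta^{1/3}/\sqrt q,\qquad\sum_b\big(\xi_b(1)^2+\xi'_b(1)^2\big)\le\beta^{4/3}/q .
$$
A coordinate of a uniform unit vector in $\mathbb R^q$ has density $O(\sqrt q)$. Together with Markov's inequality, this shows that a triple is good with probability $1-O(\beta^{1/3})$. With probability at least $0.95$, all but a fraction $O(\beta^{1/3})$ of the triples are therefore good.

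*Step 3: the decoding errors.* Put $x=\sigma D_1u$ and $e=\sigma u-U_1x$. The matrix $U_1D_1$ projects onto $R(Y_0)$, and $\sigma u=Y_0v+Ev$, so $\|e\|_2\le\beta$. By Lemma 1, the error $h=x-\hat x$ has $\|h\|_2\le9$.

Since $\sigma>1$, we have $\hat x\neq0$. The optimality conditions for (3) show that $\rho=\sigma u-U_1\hat x$ has norm $1$, and that $U_1^T\rho=\tau\zeta$ with $\tau>0$ and $\zeta\in\partial\|\hat x\|_1$. Thus $\hat x=z_\tau(\sigma u)$. Lemma 2(a) gives $\tau\ge1/(4\sqrt k)$, and Lemma 2(b) shows that $\hat x$ is $30k$-sparse. As $U_1h=\rho-e$, the RIP yields
$$
\langle h,z\rangle=\langle U_1h,U_1z\rangle+O(\beta)=\tau\langle\zeta,z\rangle+O(\beta). \tag{6}
$$

For a good triple, $t=\sigma g(1)$ satisfies $|t|\ge\beta^{-2/3}$. By (5),
$$
x_T=M_1\Big(tf_a+\sigma\sum_b\xi_b(1)f_b\Big),\qquad\text{so}\qquad\|\hat x_T-tf_a\|_2=O(\beta^{1/3})|t| .
$$
Every entry of $tf_a$ on $T$ has modulus at least $|t|/\sqrt{2|T|}$. Hence $\zeta=\operatorname{sgn}(tf_a)$ on all but a fraction $O(\beta^{2/3})$ of $T$. Equations (4) and (6) now give
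$$
\operatorname{sgn}(t)\langle h,z\rangle\ge\frac1{4\sqrt k}\cdot\frac{\sqrt{|T|}}4-O(\beta)\ge\frac1{50}.
$$
The error $h'=\sigma D_2v-\hat y$ satisfies the same estimates, with the same $t$.

*Step 4: summation.* Let $Y_{k'}$ be the best rank-$k'$ approximation of $Y$. Expanding (3),
$$
\hat X=D_1Y_{k'}D_2^T-\sum_ih_iv_i^TD_2^T-\sum_iD_1u_ih_i'^T+\sum_i\sigma_i^{-1}h_ih_i'^T .
$$
The first term is within $O(\sqrt k)$ of $X$, since $\|Y_{k'}-Y_0\|_F\le2\varepsilon$. The next two have norm $O(\sqrt k)$, by orthonormality of the $v_i$ and of the $u_i$. Since $\sigma_i\in[n,3n]$, the last term satisfies
$$
\sum_i\frac{\langle h_i,z\rangle\langle h'_i,z\rangle}{\sigma_i}\ge\frac{nq}2\cdot\frac1{7500\,n}-O(\beta^{1/3})\,nq\cdot\frac{81}n\ge cq .
$$
For fixed $\beta$, the number $q$ is of order $k^{2/3}$. As $\varepsilon=\sqrt{2k}$, the theorem follows. ∎

### 2.3 Recovery from Rotated Singular Vectors

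#### 2.3.1 Compressed Sensing of Matrices - Rotated Recovery (CSM-R)

**Definition 2 (Rotated basis).** Let $Y=F\Sigma F'^T$ be a compact SVD. For $p\in\mathbb Z$, let group $p$ consist of the indices $i$ with $2^p\le\sigma_i<2^{p+1}$. Let $Q$ be block diagonal, with an independent Haar-distributed orthogonal block $Q_p$ for each nonempty group. The columns of $B=F\Sigma^{1/2}Q$ form a *rotated basis* of $R(Y)$.

The first lemma shows that a Lipschitz map cannot align a random orthonormal basis.

**Lemma 4.** *Let $f:\mathbb R^n\to\mathbb R^N$ be odd and $1$-Lipschitz, and let $Q$ be Haar distributed on $O(n)$. Then $\mathbb P(\|f(Q)\|_2>2+2s)\le5e^{-s^2/72}$ for all $s>0$.*

*Proof.* For $n\le2$ the norm is at most $\sqrt2$, so assume $n\ge3$. Changing the sign of a column does not change $\|f(Q)\|_2$. We may therefore take $Q=[q_1\cdots q_n]$ uniform on $SO(n)$.

For $i\ne j$, changing the signs of $q_i$ and of a third column shows that $\mathbb E\langle f(q_i),f(q_j)\rangle=0$. Hence $\mathbb E\|f(Q)x\|_2^2\le1$ for every unit vector $x$. By Cauchy–Schwarz, $Q\mapsto\|f(Q)x\|_2$ is $1$-Lipschitz in the Frobenius norm. Such a function on $SO(n)$ exceeds its mean by $s$ with probability at most $e^{-(n-2)s^2/24}$ [15, Theorem 5.17].

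A union bound over a $\frac12$-net of the unit sphere, of size at most $5^n$, bounds the probability in the lemma by $(5e^{-s^2/72})^n$. This suffices, since the claim is trivial when $5e^{-s^2/72}>1$. ∎

Lemma 4 controls each group separately, but there may be many groups. The next lemma removes the dependence on their number.

**Lemma 5.** *Let $\Delta$ be an $L$-Lipschitz decoder, let $P,D$ be as in (2), and suppose $\|(I-P)Y\|_F\le\varepsilon$. Let $B$ be a rotated basis of $R(Y)$, and put $\hat D=\Delta(B)B^+$. There are random matrices $D^{(0)}=D,D^{(1)},D^{(2)},\dots$ such that $D^{(t)}Y=\hat DY$ for all large $t$, and*
$$
\|D^{(t)}\|_2\le2L(t+1)^2,\qquad\mathbb E\|(\hat D-D^{(t)})Y\|_F^2\le C2^{-t}L^2\varepsilon^2 .
$$

*Proof.* Dividing $\Delta$ and $D$ by $L$, we may assume $L=1$. The map $\varphi=\Delta-D$ is odd and $2$-Lipschitz. Put $A=\varphi(B)B^+$, so that $\hat DY=DY+AY$.

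Let $F_p,\Sigma_p$ be the parts of the SVD in group $p$, and put $\Pi_p=F_pF_p^T$. Then
$$
A\Pi_p=\varphi(F_p\Sigma_p^{1/2}Q_p)\,Q_p^T\Sigma_p^{-1/2}F_p^T .
$$
Set $\kappa_p=\|A\Pi_p\|_2$ and $\varepsilon_p=\|(I-P)F_p\Sigma_p\|_F$. The numbers $\varepsilon_p$ are not random, and $\sum_p\varepsilon_p^2\le\varepsilon^2$. The matrix $\Sigma_p^{1/2}$ has condition number at most $\sqrt2$. So Lemma 4 and (2) give, respectively,
$$
\mathbb P(\kappa_p>t)\le C2^{-t},\qquad\|A\Pi_pY\|_F^2\le2\varepsilon_p^2. \tag{7}
$$
The matrices $\Pi_pY$ have orthogonal row spaces. Hence $\|AY\|_F^2\le2\varepsilon^2$, which settles the case $t=0$.

We now group the output space as well. Let $Z_l$ project onto the left singular vectors of $AY$ with singular values in $[2^l,2^{l+1})$. Since $A$ vanishes on $R(Y)^\perp$, we have the finite sum $A=\sum_{l,p}Z_lA\Pi_p$. Writing $A\Pi_p=AYY^+\Pi_p$, we obtain
$$
\sum_l4^l\operatorname{rank}Z_l\le2\varepsilon^2,\qquad\|Z_lA\Pi_p\|_2\le\min(\kappa_p,2^{l-p+1}). \tag{8}
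$$
For $t\ge1$, define
$$
A^{(t)}=\sum_{p:\ \kappa_p\le t}\ \sum_{l\le p+t}Z_lA\Pi_p,\qquad D^{(t)}=D+A^{(t)} .
$$
For large $t$ we have $A^{(t)}=A$. The terms with a fixed value of $h=l-p$ have orthogonal row spaces and orthogonal column spaces. By (8), their sum has norm at most $\min(t,2^{h+1})$. Summing over $h\le t$ gives $\|D^{(t)}\|_2\le5+t^2\le2(t+1)^2$.

For the remainder, (7) and (8) give
$$
\begin{aligned}
\|(A-A^{(t)})Y\|_F^2&\le\sum_{p:\ \kappa_p>t}2\varepsilon_p^2+\sum_l\sum_{p<l-t}t^24^{p+1}\operatorname{rank}Z_l\\
&\le\sum_{p:\ \kappa_p>t}2\varepsilon_p^2+3t^24^{-t}\varepsilon^2 .
\end{aligned}
$$
Taking expectations and using (7) completes the proof. ∎

**Theorem 3 (CSM-R).** *Let $X\in\mathcal B_k$ and $Y=U_1XU_2^T+E$. Let $\Delta_j$ be an $L$-Lipschitz decoder for $U_j$, $j\in[2]$. Take a best rank-$k$ approximation $Y_k=F\Sigma F'^T$ of $Y$, draw $Q$ as in Definition 2, and form the rank decomposition*
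$$
Y_k=B_1B_2^T,\qquad B_1=F\Sigma^{1/2}Q,\qquad B_2=F'\Sigma^{1/2}Q .
$$
*Then $\hat X=\Delta_1(B_1)\Delta_2(B_2)^T$ satisfies*
$$
\big(\mathbb E_Q\|\hat X-X\|_F^2\big)^{1/2}\le CL^2\|E\|_F .
$$

*Proof.* Since $\operatorname{rank}X\le k$, the matrix $E'=Y_k-U_1XU_2^T$ has $\|E'\|_F\le2\|E\|_F$. Let $P_j$ project onto the span of the columns of $U_j$ indexed by $S_j$. Apply Lemma 5 to $Y_k$ and to $Y_k^T$, and put $X^{(t)}=D_1^{(t)}Y_k(D_2^{(t)})^T$.

We have $X^{(0)}-X=D_1E'D_2^T$, which has norm at most $2L^2\|E\|_F$. For large $t$, $X^{(t)}=\hat D_1Y_k\hat D_2^T=\hat X$. Changing one factor at a time gives
$$
\|X^{(t+1)}-X^{(t)}\|_F\le2L(t+2)^2\Big(\|(D_1^{(t+1)}-D_1^{(t)})Y_k\|_F+\|(D_2^{(t+1)}-D_2^{(t)})Y_k^T\|_F\Big).
$$
The root mean square of the right side is at most $CL^2(t+2)^22^{-t/2}\|E\|_F$. Sum over $t$ by Minkowski's inequality. ∎

The spectral bounds in Lemma 5 hold for every outcome, so no independence between the two sides is needed. CSM-R makes at most $2k$ calls to the decoders, all in parallel, and it does not use the noise level.

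#### 2.3.2 Necessity of the Hypotheses

A *rule of length $K$* chooses, from $Y$ and $\varepsilon$ alone, vectors $b_i\in R(Y)$ and $b'_i\in R(Y^T)$ and real weights $w_i$, for $i\in[K]$. It returns $\hat X=\sum_iw_i\Delta_1(b_i)\Delta_2(b_i')^T$. This covers redundant and approximate decompositions. The proof of the next theorem uses a Gaussian functional on a finite set, in the manner of Johnson and Lindenstrauss [16].

**Theorem 4 (Arbitrary decompositions).** *Let $N>k\ge288$. Let $U\in\mathbb R^{m\times N}$ have $\delta_k(U)<1$ and an $L$-Lipschitz decoder. Fix a rule of length $K$, and suppose that $\lambda=\sqrt{2\ln(64K^2)}\le k^{1/4}$. There are $U_1=U_2\in\mathbb R^{(m+k)\times N}$ with the same Gram matrix as $U$, a signal $X\in\mathcal B_k$, and noise $\|E\|_F\le\varepsilon$, for which*
$$
\|\hat X-X\|_F\ge k^{1/4}\varepsilon/(8\lambda)
$$
*holds in the following sense:*

*(a) for some $(L+1)$-Lipschitz decoder, if the rule is deterministic;*

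*(b) with probability at least $1/2$ for some fixed $(L+1)$-stable decoder, if the rule is randomized.*

*Proof.* Put $s=\varepsilon/(\lambda k^{1/4})$, and choose $\phi\in(0,\pi/4]$ with $\sin^2\phi=\lambda^2/(2\sqrt k)$. We must show that the error is at least $s\sqrt k/8$.

Let $Y$ be $s$ times the projection onto $\mathbb R^k\subset\mathbb R^{m+k}$. Choose $G\in\mathbb R^{N\times k}$, with columns supported in $[k]$, such that $UG$ has orthonormal columns. The singular values of $G$ are at least $2^{-1/2}$. Choose an orthogonal matrix $O$ with $Ob=(\cos\phi\,UGb,\ \sin\phi\,b)$ for $b\in\mathbb R^k$, and set
$$
U_1=U_2=O^T\begin{pmatrix}U\\0\end{pmatrix},\qquad X=sGG^T .
$$
Then $\|Y-U_1XU_2^T\|_F=s\sqrt{2k}\sin\phi=\varepsilon$.

Let $\Delta$ be the given decoder and $e_N$ the last coordinate vector. For a function $\psi:\mathbb R^k\to\mathbb R$ with $\psi(0)=0$, use in both modes the decoder
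$$
y\mapsto\Delta(y_1)+\psi(y_2)e_N,\qquad (y_1,y_2)=Oy .
$$
It maps $b\in\mathbb R^k$ to $\cos\phi\,Gb+\psi(\sin\phi\,b)e_N$. Put $M=\cos^2\phi\sum_iw_ib_ib_i'^T$. On $[k]\times[k]$, the error equals $G(M-sI)G^T$. If $\|M-sI\|_F\ge s\sqrt k/2$, the claimed bound holds for every $\psi$.

Otherwise $\operatorname{tr}M\ge sk/2$ and $\|M\|_F\le\frac32s\sqrt k$. Let $g\in\mathbb R^k$ be standard Gaussian. The variance of $g^TMg$ is at most $2\|M\|_F^2$, so $g^TMg\ge sk/4$ except with probability $72/k\le1/4$.

Let $\Omega=\{\pm\sin\phi\,b_i,\pm\sin\phi\,b'_i:i\in[K]\}$. The function $\langle g,\cdot\rangle/\lambda$ is $1$-Lipschitz on $\Omega$, except with probability $16K^2e^{-\lambda^2/2}=1/4$. When both events hold, every $\psi$ that agrees with this function on $\Omega$ gives
$$
e_N^T(\hat X-X)e_N=\lambda^{-2}\tan^2\phi\;g^TMg\ge s\sqrt k/8 .
$$

For (a), fix such a $g$, extend the function from $\Omega$ to a $1$-Lipschitz function on $\mathbb R^k$, and take its odd part. For (b), put $\psi(y)=\langle g,y\rangle/\lambda$ if this has modulus at most $\|y\|_2$, and $\psi(y)=0$ otherwise. For every outcome of the rule, the bound holds with probability at least $1/2$ over $g$. Fubini's theorem then provides a fixed $g$. ∎

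A deterministic rule with constant amplification for all Lipschitz decoders therefore needs $\ln K=\Omega(\sqrt k)$, whereas CSM-R has $K=k$. The exponent $1/4$ is attained, by Theorem 5(a) with $d=2$.

## 3 Compressed Sensing of Tensors

### 3.1 Tensor Notation and Decompositions

We write $\circ$ for the outer product and $Y_{(j)}$ for the mode-$j$ unfolding of $\mathcal Y$. For $\mathcal X\in\mathcal B_k$, let $P_j$ project onto the span of the columns of $U_j$ indexed by $S_j$, and put $D_j=\Delta_j\circ P_j$. For $L$-stable decoders, (1) and (2) imply
$$
\|(I-P_j)Y_{(j)}\|_F\le\varepsilon,\qquad\|\mathcal Y\times_1D_1\times\dots\times_dD_d-\mathcal X\|_F\le L^d\varepsilon. \tag{9}
$$

**Definition 3 (Nested SVD; [1, Sec. 3.1], see also [17]).** Use the SVD of $Y_{(1)}$ to write $\mathcal Y=\sum_iu_i\circ\mathcal G_i$. Here the $u_i$ are orthonormal, and the $\mathcal G_i$ are orthogonal with nonincreasing norms. Repeat on each $\mathcal G_i$ until only vectors remain. This gives
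$$
\mathcal Y=\sum_\alpha\sigma_\alpha\,u^{(1)}_\alpha\circ\dots\circ u^{(d)}_\alpha,\qquad\alpha=(\alpha_1,\dots,\alpha_{d-1}), \tag{10}
$$
with $\sigma_\alpha>0$ and unit factors. If $\alpha$ and $\alpha'$ first differ in position $j$, then $u_\alpha^{(j)}\perp u_{\alpha'}^{(j)}$.

### 3.2 Recovery from Singular Vectors (GTCS-P)

Given weights $w_\alpha\ge0$ for the terms of (10), consider
$$
\hat{\mathcal X}=\sum_{\alpha\in[k]^{d-1}}w_\alpha\,\Delta_1(u^{(1)}_\alpha)\circ\dots\circ\Delta_d(u^{(d)}_\alpha). \tag{11}
$$
The *plain* weights are $w_\alpha=\sigma_\alpha$. A *shrinkage rule* is any way of computing the weights from $\varepsilon$ and the whole array $(\sigma_\alpha)$. It may depend on the $U_j$ and the $\Delta_j$. The following theorem determines the amplification in both cases.

**Theorem 5 (GTCS-P).** *Consider the model (1) with $\mathcal X\in\mathcal B_k$.*

*(a) Let the decoders be $L$-stable. The plain weights give*
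$$\|\hat{\mathcal X}-\mathcal X\|_F\le C_dL^dk^{(d-1)/2}\varepsilon.$$
*Discarding the terms with $\sigma_\alpha\le\varepsilon k^{-(d-1)/4}$ gives*
$$\|\hat{\mathcal X}-\mathcal X\|_F\le C_dL^dk^{(d-1)/4}\varepsilon.$$

*(b) Let $k\ge3$, $N\ge2m$ and $\delta_k(U_j)<1$ for all $j$, and let the decoders be arbitrary. For the plain weights, $\mathcal X=0$ and some $\mathcal E$ give*
$$\|\hat{\mathcal X}-\mathcal X\|_F\ge c_d(k/m)^{d/2}k^{(d-1)/2}\varepsilon.$$
*For every shrinkage rule, some $\mathcal X$ and $\mathcal E$ give*
$$\|\hat{\mathcal X}-\mathcal X\|_F\ge c_d(k/m)^{d/2}k^{(d-1)/4}\varepsilon.$$

*Proof.* (a) Put $\theta_{\alpha j}=\|(I-P_j)u_\alpha^{(j)}\|_2\le1$. After $j-1$ stages of Definition 3, we have $\mathcal Y=\sum_\pi\mathcal P_\pi\circ\mathcal G_\pi$ with orthonormal tensors $\mathcal P_\pi$. Let $G_\pi$ be the first unfolding of $\mathcal G_\pi$. By (9), $\sum_\pi\|(I-P_j)G_\pi\|_F^2\le\varepsilon^2$. Inserting the SVD of each $G_\pi$ gives the first inequality below, and the Eckart–Young theorem gives the second:
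$$
\sum_\alpha\sigma_\alpha^2\theta_{\alpha j}^2\le\varepsilon^2\quad(j\le d),\qquad\sum_{\alpha:\ \alpha_j>k}\sigma_\alpha^2\le\varepsilon^2\quad(j<d). \tag{12}
$$

Put $K=k^{d-1}$, and retain the terms of (11) with $\sigma_\alpha>s$, where $s\ge0$. Write $\Delta_j(u_\alpha^{(j)})=D_ju_\alpha^{(j)}+a_{\alpha j}$, so that $\|a_{\alpha j}\|_2\le L\theta_{\alpha j}$. Expand $\hat{\mathcal X}=\sum_{J\subset[d]}\mathcal T_J$, where $\mathcal T_J$ uses $a_{\alpha j}$ exactly in the modes $j\in J$. The terms of (10) are orthogonal, so (9) and (12) give
$$
\|\mathcal T_\emptyset-\mathcal X\|_F\le L^d\big(\varepsilon+\sqrt d\,\varepsilon+\sqrt K\,s\big).
$$
If $j\in J$, then $\|\mathcal T_J\|_F\le L^d\sum\sigma_\alpha\theta_{\alpha j}\le L^d\sqrt K\,\varepsilon$, where the sum is over retained terms. Taking $s=0$ proves the first bound.

Now take $s=\varepsilon K^{-1/4}$. If $J$ contains two modes $i\neq j$, then
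$$
\|\mathcal T_J\|_F\le L^ds^{-1}\sum_\alpha\sigma_\alpha^2\theta_{\alpha i}\theta_{\alpha j}\le L^d\varepsilon^2/s=L^dK^{1/4}\varepsilon .
$$
If $J=\{j\}$, consider the terms of $\mathcal T_J$ before the maps $D_i$, $i\ne j$, are applied. When $j=d$ or $d=2$ they are pairwise orthogonal, so $\|\mathcal T_J\|_F\le L^d\varepsilon$. Otherwise, those with a common value of $\alpha_j$ are pairwise orthogonal. Then $\|\mathcal T_J\|_F\le L^d\sqrt k\,\varepsilon\le L^dK^{1/4}\varepsilon$, because $d\ge3$. This proves the second bound.

(b) Apply Lemma 3 to each $U_j$. Denote its unit vector by $z_j$ and its orthonormal images by $\tilde v^{(j)}_1,\dots,\tilde v_r^{(j)}$. Let $v_1^{(j)},\dots,v_r^{(j)}$ be an orthonormal basis for the span of the first $r$ columns of $U_j$. These $2r$ vectors are orthonormal, and all are images of $k$-sparse vectors. For every decoder, $\Delta_j(v_i^{(j)})$ is therefore supported in $[r]$, and
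$$
\langle\Delta_j(\tilde v_i^{(j)}),z_j\rangle\ge\gamma,\qquad\langle\Delta_j(v_i^{(j)}),z_j\rangle=0,\qquad\|\Delta_j(v_i^{(j)})\|_2\ge2^{-1/2}\ge\gamma. \tag{13}
$$

Put $R=r^{d-1}$. For $\alpha\in[r]^{d-1}$, define $\alpha_d\in[r]$ by $\alpha_d\equiv\alpha_1+\dots+\alpha_{d-1}\pmod r$. Choose $\sigma_\alpha\in[s,2s]$ strictly decreasing in each of $\alpha_1,\dots,\alpha_{d-1}$, and set
$$
\mathcal Y_0=\sum_\alpha\sigma_\alpha\,v^{(1)}_{\alpha_1}\circ\dots\circ v^{(d)}_{\alpha_d}. \tag{14}
$$
Any $d-1$ of the indices determine the remaining one. So at each stage of Definition 3 the subtensors are orthogonal, and their norms strictly decrease. Thus (14) is the nested SVD of $\mathcal Y_0$. It is unique up to signs, which cancel in (11).

For the first bound, replace every $v$ by $\tilde v$, take $s=\varepsilon/(2\sqrt R)$, and use the result as $\mathcal E$. By (13),
$$
\langle\hat{\mathcal X},z_1\circ\dots\circ z_d\rangle\ge\gamma^dsR=\gamma^d\sqrt R\,\varepsilon/2 .
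$$

For the second bound, define a *bundle* as follows. Choose $h<d$, fix $\alpha_1,\dots,\alpha_{h-1}$, restrict $\alpha_h$ to a set of size $p$, and leave the later indices free. The bundle has $q=pr^{d-1-h}$ elements. We can choose $h$ and $p$ so that $\sqrt R/2\le q\le\sqrt R$.

Take $s=\varepsilon/\sqrt{8q}$. Let $\mathcal X$ be the tensor supported in $[r]^d$ whose noiseless measurement is $\mathcal Y_0$. Let $w$ be the weights that the rule assigns to $(\sigma_\alpha)$ and $\varepsilon$.

If $\sum_\alpha w_\alpha\le sR/2$, take $\mathcal E=0$. Applying the $U_j$ to the error gives
$$
\|\hat{\mathcal X}-\mathcal X\|_F\ge2^{-d/2}\|w-\sigma\|_2\ge2^{-d/2}s\sqrt R/2\ge\gamma^dsq/2 .
$$

Otherwise, averaging over the bundles with these $h,p$ gives a bundle $I$ with $\sum_{\alpha\in I}w_\alpha\ge sq/2$. In the terms of (14) indexed by $I$, replace $v$ by $\tilde v$ in the modes $h,\dots,d$. Call the result $\mathcal Y$. Then $\|\mathcal Y-\mathcal Y_0\|_F^2\le8s^2q=\varepsilon^2$.

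Membership in $I$ depends only on $\alpha_1,\dots,\alpha_h$, and vectors with different indices remain orthogonal. So the new expression is the nested SVD of $\mathcal Y$. It has the same array $(\sigma_\alpha)$, and hence receives the same weights.

Test the error against the following unit rank-one tensor. In mode $j<h$, use the normalized vector $\Delta_j(v^{(j)}_{\alpha_j})$, which is common to the bundle. In mode $j\ge h$, use $z_j$. By (13), neither $\mathcal X$ nor the terms outside $I$ contribute, and the error is again at least $\gamma^dsq/2$.

Finally, $sq/2\ge R^{1/4}\varepsilon/8$, which proves the second bound. ∎

Parts (a) and (b) match up to constants when $m=O(k)$. They match up to logarithmic factors when $m=O(k\ln(N/k))$.

### 3.3 Recovery from Rotated Singular Vectors (GTCS-R)

Rotating the factors of the higher-order SVD [18] gives a stable method in every order.

**Theorem 6 (GTCS-R).** *Let $\mathcal X\in\mathcal B_k$, let $\mathcal Y$ be given by (1), and let $\Delta_j$ be an $L$-Lipschitz decoder for $U_j$, $j\in[d]$. Form $\mathcal Y'$ by projecting each mode $j$ of $\mathcal Y$ onto $k$ leading left singular vectors of $Y_{(j)}$. Let $B_j=[b^{(j)}_1\ b_2^{(j)}\cdots]$ be a rotated basis of $R(Y'_{(j)})$, and write*
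$$
\mathcal Y'=\sum\xi_{i_1,\dots,i_d}\,b^{(1)}_{i_1}\circ\dots\circ b^{(d)}_{i_d},\qquad
\hat{\mathcal X}=\sum\xi_{i_1,\dots,i_d}\,\Delta_1(b^{(1)}_{i_1})\circ\dots\circ\Delta_d(b^{(d)}_{i_d}).
$$
*Then, with the expectation taken over the rotations,*
$$
\big(\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\big)^{1/2}\le(Cd)^{2d}L^d\|\mathcal E\|_F .
$$

*Proof.* Each $Y_{(j)}$ is within $\|\mathcal E\|_F$ of a matrix of rank at most $k$. The $d$ mode projections commute, so $\|\mathcal Y-\mathcal Y'\|_F^2\le d\|\mathcal E\|_F^2$. Thus $\mathcal Y'$ satisfies (1) and (9) with $\varepsilon'=(1+\sqrt d)\|\mathcal E\|_F$.

Apply Lemma 5 to each $Y'_{(j)}$, and put $\mathcal X^{(t)}=\mathcal Y'\times_1D_1^{(t)}\times\dots\times_dD_d^{(t)}$. By (9), $\|\mathcal X^{(0)}-\mathcal X\|_F\le L^d\varepsilon'$. The coefficient tensor is $\xi=\mathcal Y'\times_1B_1^+\times\dots\times_dB_d^+$, so $\mathcal X^{(t)}=\hat{\mathcal X}$ for large $t$. Changing one mode at a time gives
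$$
\|\mathcal X^{(t+1)}-\mathcal X^{(t)}\|_F\le\big(2L(t+2)^2\big)^{d-1}\sum_{j=1}^d\|(D_j^{(t+1)}-D_j^{(t)})Y'_{(j)}\|_F .
$$
By Lemma 5 and Minkowski's inequality, the root mean square error is at most
$$
L^d\varepsilon'\Big(1+Cd\,2^d\sum_{t\ge0}(t+2)^{2d-2}2^{-t/2}\Big)\le(Cd)^{2d}L^d\|\mathcal E\|_F .\qquad∎
$$

GTCS-R makes at most $dk$ calls to the decoders, in a single round. By Lemma 2, it applies with $L=7$ whenever all $\delta_{60k}(U_j)\le1/5$.

The improvement comes from the rotations, and not from the Tucker format. For generic $\sigma_\alpha$, the expression (14) with $\tilde v$ in place of $v$ is also a higher-order SVD with distinct singular values in every mode. With $Q=I$, the method would therefore obey the first lower bound of Theorem 5(b).

## 4 Conclusion

Decompositions that are interchangeable in noiseless parallel recovery behave very differently under noise. Singular vectors allow the errors of separate decoding problems to align. The resulting polynomial loss survives any change of vector decoder and any shrinkage of the singular values. Random rotation within groups of comparable singular values removes it, while keeping a single round of $k$ vector problems per mode.

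Some limitations remain. The guarantee for the rotated methods requires noise that does not depend on the rotations, and our constant grows faster than exponentially in $d$. Theorem 1 and the first lower bound of Theorem 5 use $\mathcal X=0$, but the other lower bounds use members of $\mathcal B_k$ that may have more than $k$ nonzero entries. We do not claim that the exponent $1/6$ for white noise is sharp.

## Appendix

*Proof of Lemma 2.* The optimality condition is $U^T\rho_\tau(y)\in\tau\,\partial\|z_\tau(y)\|_1$. It shows that $\rho_\tau(y)$ is the Euclidean projection of $y$ onto $\tau\mathcal K$, where $\mathcal K=\{w:\|U^Tw\|_\infty\le1\}$. Hence $\rho_\tau$ and $Uz_\tau=I-\rho_\tau$ are odd and $1$-Lipschitz. Comparing objective values shows that $\|\rho_\tau(y)\|_2$ is nondecreasing in $\tau$.

(a) Since $\rho_\tau$ is $1$-Lipschitz, we may take $y=Ux$. Put $h=z_\tau(y)-x$ and $S=\operatorname{supp}x$. Split $h=h_0+h_1+\cdots$ into blocks of $k$ entries in order of decreasing modulus. Then $\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/\sqrt k$. Expanding $\langle Uh_0,Uh\rangle$ gives
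$$
0.8\|h_0\|_2\le\sqrt{1.2}\,\|Uh\|_2+0.2\|h\|_1/\sqrt k .
$$
As $\|h_S\|_1\le\sqrt k\|h_0\|_2$, it follows that $\|h_S\|_1-\|h_{S^c}\|_1\le2\sqrt k\|Uh\|_2$. The optimality condition now yields
$$
\|Uh\|_2^2\le\tau(\|x\|_1-\|x+h\|_1)\le2\sqrt k\,\tau\|Uh\|_2 .
$$

(b) If the support contained a set $T$ of $30k+1$ indices, then $(30k+1)\tau^2=\|U_T^T\rho_\tau(y)\|_2^2\le30k\tau^2$, a contradiction. The RIP also shows that the minimizer is unique in this case.

(c) The function $\nu$ is even and $1$-Lipschitz, and $0\le\nu(y)\le\|y\|_2$. By (a), it vanishes on images of $k$-sparse vectors. For $\tau=(\nu(y)+\xi)/\sqrt k$, choose $s\in2^{\mathbb Z}\cap[\tau,2\tau)$. Then
$$
\|\rho_\tau(y)\|_2\le\|\rho_s(y)\|_2\le\nu(y)+4\sqrt k\,\tau\le5\sqrt k\,\tau,
$$
so $z_\tau(y)$ is $30k$-sparse.

For any $\tau'>0$, put $\rho=\rho_\tau(y)$ and $\rho'=\rho_{\tau'}(y)$. The two projection inequalities give $\langle\rho-\rho',\rho/\tau-\rho'/\tau'\rangle\le0$. Therefore
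$$
\|\rho-\rho'\|_2\le|\tau-\tau'|\,\|\rho\|_2/\tau\le5\sqrt k\,|\tau-\tau'| .
$$
Taking $\tau'=(\nu(y')+\xi')/\sqrt k$ and using the RIP, we obtain
$$
\sqrt{0.8}\,\|z_\tau(y)-z_{\tau'}(y')\|_2\le6\|y-y'\|_2+5|\xi-\xi'| .
$$
So the limit defining $\Delta$ exists, and $\Delta$ is odd and $7$-Lipschitz. If $y=Ux$ with $x$ $k$-sparse, then $\|U(z_\tau(y)-x)\|_2\le5\xi$, and the RIP gives $\Delta(y)=x$. ∎

## References

1. Friedland, S., Li, Q., Schonfeld, D., Bernal, E. A.: Two Algorithms for Compressed Sensing of Sparse Tensors. arXiv:1404.1506
2. Friedland, S., Li, Q., Schonfeld, D.: Compressive Sensing of Sparse Tensors. IEEE Trans. Image Process., vol. 23, pp. 4438–4447, 2014; arXiv:1305.5777
3. Sidiropoulos, N. D., Kyrillidis, A.: Multi-Way Compressed Sensing for Sparse Low-Rank Tensors. IEEE Signal Process. Lett., vol. 19, pp. 757–760, 2012
4. Sharan, V., Tai, K. S., Bailis, P., Valiant, G.: Compressed Factorization: Fast and Accurate Low-Rank Factorization of Compressively-Sensed Data. arXiv:1706.08146
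5. Duarte, M. F., Baraniuk, R. G.: Kronecker Compressive Sensing. IEEE Trans. Image Process., vol. 21, pp. 494–504, 2012
6. Roth, I., Flinth, A., Kueng, R., Eisert, J., Wunder, G.: Hierarchical Restricted Isometry Property for Kronecker Product Measurements. arXiv:1801.10433
7. He, Y., Joseph, G.: A Hierarchical View of Structured Sparsity in Kronecker Compressive Sensing. arXiv:2409.08699
8. Caiafa, C. F., Cichocki, A.: Stable, Robust and Super Fast Reconstruction of Tensors Using Multi-Way Projections. arXiv:1406.3295
9. Mishali, M., Eldar, Y. C.: Reduce and Boost: Recovering Arbitrary Sets of Jointly Sparse Vectors. arXiv:0802.1311
10. Candès, E. J.: The Restricted Isometry Property and its Implications for Compressed Sensing. C. R. Math., vol. 346, pp. 589–592, 2008
11. Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P.: Optimal Stable Nonlinear Approximation. Found. Comput. Math., vol. 22, pp. 607–648, 2022
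12. Foucart, S., Tadmor, E., Zhong, M.: On the Sparsity of LASSO Minimizers in Sparse Data Recovery. arXiv:2004.04348
13. Berk, A., Brugiapaglia, S., Hoheisel, T.: LASSO Reloaded: A Variational Analysis Perspective with Applications to Compressed Sensing. arXiv:2205.06872
14. Beck, J., Fiala, T.: "Integer-Making" Theorems. Discrete Appl. Math., vol. 3, pp. 1–8, 1981
15. Meckes, E. S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, 2019
16. Johnson, W. B., Lindenstrauss, J.: Extensions of Lipschitz Mappings into a Hilbert Space. Contemp. Math., vol. 26, pp. 189–206, 1984
17. Batselier, K., Liu, H., Wong, N.: A Constructive Algorithm for Decomposing a Tensor into a Finite Sum of Orthonormal Rank-1 Terms. SIAM J. Matrix Anal. Appl., vol. 36, pp. 1315–1337, 2015
18. De Lathauwer, L., De Moor, B., Vandewalle, J.: A Multilinear Singular Value Decomposition. SIAM J. Matrix Anal. Appl., vol. 21, pp. 1253–1278, 2000
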